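# Best Approximation with Prescribed Norm: A Short Proof of Watson's Conditions

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Fix a real normed linear space $M$, a linear subspace $L$ of any dimension, and an element $m\in M$. Write

$$U=\{x\in L:\|x\|=1\},\qquad B=\{x\in L:\|x\|\le 1\}.$$

The prescribed norm problem is to

$$\text{minimize } \|x-m\| \text{ over } x\in U. \tag{1.1}$$

Throughout, $u^*$ is a point of $U$ and $r^*=u^*-m$. We call $x\in L$ *better* if $\|x-m\|<\|r^*\|$. Thus $u^*$ is a *solution* of (1.1) if no point of $U$ is better, and a *local solution* if no point of $U$ in some neighbourhood of $u^*$ is better.

Ross and Belford [7] studied (1.1) for Haar subspaces in the Chebyshev norm. Watson [9] treated arbitrary norms, with $L$ finite-dimensional. His main result [9, Theorems 1 and 2] is a multiplier rule whose sign and quantifiers depend on where the unconstrained best approximations lie relative to $U$. His proof computes directional derivatives by weak\* compactness, identifies the feasible directions, and then separates sets of subgradients from cones. We prove both theorems, under weaker hypotheses, without any of these steps. A segment joining a better point inside $U$ to a better point outside $U$ must meet $U$ in a better point. This observation makes $u^*$ a best approximation from a ball or from a half-space, and a functional separating that set from the better points already satisfies the multiplier equation.

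The ingredients have precedents. The reduction to the ball, the use of a segment ending at an unconstrained best approximation, and the sufficiency arguments all occur in [9]. Replacing the exterior of a convex set by supporting half-spaces is a familiar device in reverse convex programming (Meyer [5]) and in approximation from complements of convex sets (Briec [2], Singer [8]). Pang, Razaviyayn and Alvarado [6] use convex subproblems in a related way to describe stationary points under a constraint qualification. The contribution here is to apply the segment argument directly to the equality constraint, so that no theory of stationarity and no general multiplier theorem is needed.

Let $M^{\mathrm D}$ be the dual of $M$, with norm $\|\cdot\|^{\mathrm D}$ and pairing $\langle x,v\rangle$. We use only the two standard forms of the Hahn–Banach theorem [1, Corollary 1.2 and Theorem 1.6].

*Extension.* A continuous linear functional on a subspace of $M$ extends to $M$ with the same norm.

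*Separation.* If $D,E\subset M$ are disjoint nonempty convex sets and $D$ is open, then some $v\in M^{\mathrm D}$ of norm one satisfies $\langle y,v\rangle\le\langle z,v\rangle$ for all $y\in D$, $z\in E$.

For $x\in M$ put

$$V(x)=\{v\in M^{\mathrm D}:\ \|v\|^{\mathrm D}\le1,\ \langle x,v\rangle=\|x\|\},$$

which is nonempty by extension. The multiplier equation, for $v\in V(r^*)$, $w\in V(u^*)$ and real $\lambda$, is

$$\langle x,v\rangle+\lambda\langle x,w\rangle=0\qquad\text{for all }x\in L. \tag{1.2}$$

When $L$ has a basis $l_1,\dots,l_n$, this is Watson's system $\langle l_i,v\rangle+\lambda\langle l_i,w\rangle=0$, $i=1,\dots,n$.

The first lemma is the classical characterization of best approximations from a convex set (see Deutsch and Maserick [3]). We include its proof.

**LEMMA 1.** *Let $K\subset L$ be convex, with $u^*\in K$. Then $K$ contains no better point if and only if some $v\in V(r^*)$ satisfies*

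$$\langle x,v\rangle\ge\langle u^*,v\rangle\qquad\text{for all }x\in K. \tag{1.3}$$

*Proof.* If (1.3) holds, then $\|x-m\|\ge\langle x-m,v\rangle\ge\langle r^*,v\rangle=\|r^*\|$ for $x\in K$.

Conversely, suppose that $K$ contains no better point. If $r^*=0$, take $v=0$. Otherwise separate the open ball $\{y\in M:\|y\|<\|r^*\|\}$ from $K-m$. This gives $v$ of norm one with $\langle x-m,v\rangle\ge\|r^*\|$ for all $x\in K$. The choice $x=u^*$ forces $\langle r^*,v\rangle=\|r^*\|$, so $v\in V(r^*)$ and (1.3) holds. ∎

## 2. MULTIPLIER CONDITIONS FOR A SOLUTION

The nonconvexity of $U$ is dealt with entirely by the next lemma.

**LEMMA 2.** *Let $p,q\in L$ be better points, with $\|p\|\le1$.*

(i) *If $\|q\|\ge1$, then $u^*$ is not a solution.*

(ii) *If $\langle q,w\rangle\ge1$ for some $w\in V(u^*)$, then $u^*$ is not a local solution.*

*Proof.* (i) By convexity of the norm, every point of the segment $[p,q]$ is better. By the intermediate value theorem, one of them has norm 1.

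(ii) For $0<t\le1$, the points $p_t=(1-t)u^*+tp$ and $q_t=(1-t)u^*+tq$ are better, and

$$\|p_t\|\le 1\le\langle q_t,w\rangle\le\|q_t\|.$$

As in (i), the segment $[p_t,q_t]$ contains a better point of $U$. This segment shrinks to $u^*$ as $t\to0$. ∎

Let $G$ be the set of best approximations to $m$ from $L$. If there is any better point, then every $g\in G$ is better.

**THEOREM 1.** *Suppose that $\|g\|\ge1$ for some $g\in G$. Then $u^*\in U$ is a solution of (1.1) if and only if (1.2) holds for some $v\in V(r^*)$, $w\in V(u^*)$ and $\lambda\ge0$. The "if" part needs no assumption on $G$.*

*Proof.* Let $u^*$ be a solution. No $p\in B$ is better, by Lemma 2(i) with $q=g$. So Lemma 1 gives $v\in V(r^*)$ such that $-v$ attains its maximum over $B$ at $u^*$. That is, $\lambda=-\langle u^*,v\rangle$ is the norm of $-v|_L$. If $\lambda=0$, then (1.2) holds with any $w\in V(u^*)$. If $\lambda>0$, extend $-\lambda^{-1}v|_L$ to a functional $w$ of norm one on $M$. Then $\langle u^*,w\rangle=1$, so $w\in V(u^*)$, and (1.2) holds.

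Conversely, (1.2) with $\lambda\ge0$ gives $\langle x,v\rangle=-\lambda\langle x,w\rangle\ge-\lambda=\langle u^*,v\rangle$ for $x\in B$. By Lemma 1, no point of $B$ is better. ∎

**THEOREM 2.** *Suppose that $\|g\|\le1$ for some $g\in G$, and let $u^*$ be a local solution of (1.1). Then for each $w\in V(u^*)$ there are $v\in V(r^*)$ and $\lambda\le0$ satisfying (1.2).*

*Proof.* The half-space $H=\{x\in L:\langle x,w\rangle\ge1\}$ contains $u^*$. No $q\in H$ is better, by Lemma 2(ii) with $p=g$. So Lemma 1 gives $v\in V(r^*)$ attaining its minimum over $H$ at $u^*$. For any $x\in L$, both points $u^*\pm(x-\langle x,w\rangle u^*)$ lie in $H$, and hence $v$ vanishes at $x-\langle x,w\rangle u^*$. This is (1.2) with $\lambda=-\langle u^*,v\rangle$. Since $2u^*\in H$, we have $\lambda\le0$. ∎

*Remark.* Watson takes $L$ finite-dimensional, so that $G$ is nonempty. He assumes $\|g\|\ge1$ for all $g\in G$ in his Theorem 1, and $\|g\|<1$ for some $g\in G$ in his Theorem 2. Both theorems are therefore contained in those above. In Theorem 1 the word "solution" must be read globally (Example 1 below).

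The same proofs apply to every local solution, even when $G$ is empty.

**COROLLARY.** *Let $u^*$ be a local solution of (1.1). Then either (1.2) holds for some $v\in V(r^*)$, $w\in V(u^*)$ and $\lambda\ge0$, in which case $u^*$ is a solution, or the conclusion of Theorem 2 holds.*

*Proof.* If no point of $B$ is better, construct $v$, $w$ and $\lambda$ as in Theorem 1. If some $p\in B$ is better, use it in place of $g$ in the proof of Theorem 2. ∎

For completeness we add the partial converse to Theorem 2. It contains [9, Theorems 3 and 4], where the inclusion $V(x)\subset V(u^*)$ is used in place of (2.1), and the argument is essentially Watson's. We do not discuss the second-order conditions that he quotes from Fiacco and McCormick [4].

**THEOREM 3.** *Let $u^*\in U$ satisfy the conclusion of Theorem 2, and suppose that*

$$V(x)\cap V(u^*)\ne\varnothing\qquad\text{for all }x\in U\text{ sufficiently near }u^*. \tag{2.1}$$

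*Then $u^*$ is a local solution of (1.1). Condition (2.1) always holds if the norm is polyhedral, that is, the maximum of finitely many linear functionals.*

*Proof.* Given such an $x$, choose $w\in V(x)\cap V(u^*)$, and then $v\in V(r^*)$ and $\lambda$ satisfying (1.2). Then $\langle x,v\rangle=-\lambda=\langle u^*,v\rangle$, so $\|x-m\|\ge\langle x-m,v\rangle=\|r^*\|$.

Now suppose that $\|y\|=\max_{1\le i\le N}\langle y,b_i\rangle$ for all $y\in M$, so that each $\|b_i\|^{\mathrm D}\le1$. Any $b_i$ that is less than 1 at $u^*$ remains less than 1 nearby. Hence, for $x\in U$ near $u^*$, a $b_i$ with $\langle x,b_i\rangle=1$ lies in $V(x)\cap V(u^*)$. ∎

## 3. EXAMPLES

Three examples mark the limits of these statements. In each, $M=L=R^2$, so that $G=\{m\}$, and $e_1,e_2$ denote the coordinate functionals.

**EXAMPLE 1.** Take the maximum norm, $m=(2,0)$ and $u^*=(-1,0)$. The points of $U$ near $u^*$ have the form $(-1,s)$ and are all at distance 3 from $m$. So $u^*$ is a local solution, although $(1,0)$ is better. Here $V(u^*)=V(r^*)=\{-e_1\}$, which forces $\lambda=-1$. Thus Theorem 1 does not extend to local solutions. This point satisfies the second alternative of the Corollary.

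**EXAMPLE 2.** Take the maximum norm, $m=(3,1)$ and $u^*=(1,1)$. Then $V(r^*)=\{-e_1\}$ and $V(u^*)=\operatorname{conv}\{e_1,e_2\}$. Equation (1.2) holds with $w=e_1$ and $\lambda=1$, so $u^*$ is a solution, but it cannot hold with $w=e_2$. The words "for each $w$" therefore cannot be carried over to Theorem 1.

**EXAMPLE 3.** Let $B$ consist of the points within Euclidean distance 1 of the segment $S$ joining $(-1,0)$ to $(1,0)$. Take $m=(1,0)$ and $u^*=(1,1)$. Then $\|m\|=\tfrac12$, $\|r^*\|=1$ and $V(u^*)=V(r^*)=\{e_2\}$, so the conclusion of Theorem 2 holds with $\lambda=-1$. For $0<\theta<\pi/2$, however, the point $x_\theta=(1+\sin\theta,\cos\theta)$ lies on $U$, while $x_\theta-m$ is at Euclidean distance $\cos\theta<1$ from $S$. Each $x_\theta$ is therefore better, and $x_\theta\to u^*$ as $\theta\to0$. Hence (2.1) cannot be omitted from Theorem 3.
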